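\documentclass[11pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Mm}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newenvironment{variant}[1]{\par\medskip\noindent$#1$\quad\itshape}{\par\medskip}
\newtheorem*{theo}{Theorem}

\title{Lower bounds for minimal extrapolation from arbitrary frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Omega$ be any set of at most $N/2$ frequencies in $\Z_N$ from which $\ell^1$ minimization recovers every signal with at most $s$ nonzero values, $s\ge2$. We prove that
$|\Omega|\ge c_\theta\, s\,(\log (N/s))^{1-\theta}(\log N)^\theta$
for $0<\theta<\log_2(\pi/e)=0.2088\ldots$\,. When $s=N^{1-o(1)}$, this exceeds by an unbounded factor the bound $s\log(N/s)$, which is optimal for general measurements. The exponent $\theta=1$ is not reached. On the circle, we show that the least Cantor--Bendixson height of a compact set from which the same procedure recovers all trigonometric polynomials with $s$ terms is $\sqrt s$, up to constant factors.
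\end{abstract}

\maketitle

\subsection*{Introduction, known bounds and programme}

A signal is a complex function $x\in\ell^1(G)$ on a discrete abelian group. Suppose that its Fourier transform is observed on a set $\Omega\subset\hat G$. Minimal extrapolation selects, among the functions compatible with the observation, one of least $\ell^1$ norm. As in Kahane's article \cite{K}, we write $(i)$ for its success:

\medskip
\noindent$(i)$ \emph{$\|y\|_1>\|x\|_1$ for every $y\neq x$ such that $\hat y|_\Omega=\hat x|_\Omega$.}
\medskip

We say that $\Omega$ \emph{has order $s$} if $(i)$ holds for all $x$ with at most $s$ nonzero values, and that $z$ is \emph{invisible} if $\hat z|_\Omega=0$. Having order $s$ is equivalent to

\medskip
\noindent$(ii)$ \emph{$\|z1_S\|_1<\frac12\|z\|_1$ whenever $z\ne0$ is invisible and $|S|\le s$.}
\medskip

\noindent Sufficiency is the triangle inequality. For necessity, compare $z1_S$ with $-z1_{G\setminus S}$. In particular $s\le|\Omega|$ when $\Omega$ is a proper subset of a finite group.

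Take $G=\Z_N$. Cand\`es, Romberg and Tao \cite{CRT} recover a given signal from $O(s\log N)$ random frequencies. Kahane's variants $V1$ and $V2$ give sets of order $s$ with $O(s^2\log N)$ elements. Burstein, Iosevich and Krause \cite{BIK} have shown that $Cs\log(2s)\log(2eN/s)$ random frequencies suffice, when this number is at most $N/2$.

In the other direction, Kahane's inequality (8) limits his sufficient condition on idempotents, but says nothing about $(i)$ itself. The standard limitation on $(i)$ makes no use of the group.

\begin{theo}[\cite{FPRU}, \cite{GG}]
Consider $m$ linear forms on $\mathbb C^N$, $1\le m\le N/2$. If $\ell^1$ minimization recovers from their values all vectors with at most $s$ nonzero coordinates, $s\ge2$, then
\begin{equation}\label{gen1}
m\ge c\,s\log(N/s).
\end{equation}
In all cases, their common kernel contains some $z\neq0$ with
\begin{equation}\label{gen2}
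\|z\|_1^2/\|z\|_2^2\le C\max\{1,\ m/\log(N/m)\}.
\end{equation}
Here $c$ and $C$ are positive absolute constants.
\end{theo}

\noindent(The references treat real forms. One separates real and imaginary parts, the case $m>N/4$ being trivial.) Gaussian forms attain these bounds.

Can well chosen frequencies attain them too? And when $G=\Z$, the setting of Kahane's variant $V4$, how thin can a compact set of order $s$ be?

On $\Z_2^n$ the first question has a negative answer, because large sets contain cosets of large subgroups. This argument of Bourgain is reported in \cite{GMPT}. Bandeira, Lewis and Mixon \cite{BLM} recall the lower bound $s\log N$ for restricted isometries made of arbitrary Walsh characters, and leave the cyclic case open. There, subgroups may be entirely absent.

We shall prove that, for every $N$, every $\Omega\subset\Z_N$ of order $s\ge2$ with $|\Omega|\le N/2$ satisfies
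\[
|\Omega|\ \ge\ c_\theta\; s\log\frac Ns\,\Big(\frac{\log N}{\log(N/s)}\Big)^{\theta},
\qquad 0<\theta<\log_2\frac\pi e .
\]
Thus no choice of at most $N/2$ frequencies attains \eqref{gen1} when $s=N^{1-o(1)}$. This is variant $W3$. Variant $W'3$ improves \eqref{gen2} in the same way, with any exponent below $\log_2(\pi^2/8)=0.3029\ldots$, and applies to restricted isometries. It is a partial answer to the question of \cite{BLM}, which asks for the exponent $1$. Variant $W''3$ concerns images.

The proof has two steps. The second, $W2$, rests on a classical fact: $\Lambda(p)$ sets contain no parallelepipeds of large dimension \cite{FP,H}. That idea is enough to gain a power of $\log N$ when $|\Omega|$ is proportional to $N$. The first step, $W1$, localizes the volume argument behind \eqref{gen1} to short windows of frequencies, so that the two gains multiply at every density. To our knowledge, no improvement of \eqref{gen1} for arbitrary $\Omega\subset\Z_N$ was known throughout the range $s=N^{1-o(1)}$.

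For the second question we measure thinness by the number of derivations needed to empty the set. Variants $W4$ and $W'4$ show that about $\sqrt s$ derivations are necessary and sufficient.

We write $e(\xi)=\exp(2\pi i\xi)$, and $\|\xi\|$ for the distance from $\xi$ to $\Z$. The positive constants $c,C$ depend at most on the exponents denoted by $\theta,\theta'$.

\subsection*{Windows of frequencies, variant $W1$}

Let $G=\Z_N$ and $e_a(t)=e(at/N)$, and let $\Mm$ be the mean over $G$. Put
\[
\tau=|\Omega|/N,\qquad [y]=\min\{\Mm|w| : \hat w|_\Omega=\hat y|_\Omega\},
\]
and assume $N^{-1/2}\le\tau\le\frac12$. The seminorm $[\,\cdot\,]$ is a norm on the restrictions $\hat y|_\Omega$, and $(i)$ implies $[x]=\Mm|x|$. We look for one concentrated function $f$ such that $[e_af]$ is small for many $a$.

The Fej\'er kernel $\Phi_M(\xi)=\sum_{|j|<M}(1-|j|/M)e(j\xi)$ has integral $1$ on $\T$, and
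\begin{equation}\label{fejer}
0\le\Phi_M(\xi)\le\min\Big(M,\frac1{4M\|\xi\|^2}\Big).
\end{equation}
Call \emph{$M$-profile} a trigonometric polynomial $\varphi$ of degree less than $M$ such that
\begin{equation}\label{profile}
\begin{gathered}
\sup|\varphi|\le M,\qquad \tfrac12\le\int|\varphi|\le2,\qquad\int|\varphi|^2\ge \frac M2,\\
\int|\varphi|^q\le6M^{q-1}\quad(\tfrac34\le q\le1).
\end{gathered}
\end{equation}
The constant $1$ is a $1$-profile. For $0\le k<l<M$, the difference
\[
\varphi_{kl}(\xi)=\Phi_M(\xi-k/M)-\Phi_M(\xi-l/M)
\]
is an $M$-profile. Indeed, the upper bounds follow from \eqref{fejer}, which gives $\int\Phi_M^q\le(1+\frac1{2q-1})M^{q-1}$. For the lower bounds, the sum of $|e(jk/M)-e(jl/M)|^2$ over the $M$ integers $-M/2<j\le M/2$ is $2M$. So the corresponding $|\hat\varphi_{kl}(j)|^2$ have sum at least $M/2$, and one of them is at least $1/2$.

Fix $0<\eps\le1$, put $b=8\log(3/\eps)$, and let $2\le M\le N$. For $a\in\Z_N$, the $M$ functions
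\[
f_{a,k}(t)=e_a(t)\,\Phi_M(t/N-k/M),\qquad0\le k<M,
\]
satisfy $\Mm|f_{a,k}|=1$ and have their spectrum in the window $\{a+j:|j|<M\}$. On average over $a$, this window contains fewer than $2\tau M$ points of $\Omega$. For at least half of the $a$, it therefore contains at most $4\tau M$.

For such an $a$, the restrictions $\hat f_{a,k}|_\Omega$ lie in the unit ball of a normed space of real dimension at most $8\tau M$. By comparison of volumes, this ball holds at most $(3/\eps)^{8\tau M}$ points at mutual distances greater than $\eps$. Hence, if
\begin{equation}\label{pigeon}
b\tau M<\log M,
\end{equation}
there are $k<l$ with $[f_{a,k}-f_{a,l}]\le\eps$. There are fewer than $M^2/2$ pairs $(k,l)$, so one pair serves for at least $N/M^2$ values of $a$.

It remains to choose $M$. Put $R=1/(b\tau)$. If $R\ge16$, take $M=\lfloor R\log R\rfloor$. Then $R<M\le\tau^{-2}\le N$, and \eqref{pigeon} holds because $M/R\le\log R$. Moreover $M\ge\frac12R\log R$ and $\log(1/\tau)=\log R+\log b\le b\log R$.

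If $R<16$, then $\tau^{-1}\log(1/\tau)\le16b\log(16b)\le16b^2$. In this case take $M=1$ and $\varphi=1$, and note that $[e_a]=0$ for all $a\notin\Omega$. Both cases give the following.

\begin{variant}{W1}
Let $\Omega\subset\Z_N$ have density $\tau\in[N^{-1/2},\frac12]$, let $0<\eps\le1$ and $b=8\log(3/\eps)$. There are an integer $M\ge1$, an $M$-profile $\varphi$ and a set $A\subset\Z_N$ such that
\begin{equation}\label{sizeM}
\frac{\log(1/\tau)}{16b^2\tau}\le M\le\tau^{-2},\qquad|A|\ge\tau^4N,
\end{equation}
and such that $f(t)=\varphi(t/N)$ satisfies $[e_af]\le\eps$ for all $a\in A$.
\end{variant}

\subsection*{Cubes of frequencies, variant $W2$}

We now add up several of the $e_af$ so as to concentrate $f$ further. Let $d\ge0$ be an integer such that
\begin{equation}\label{room}
N\ge\tau^{-50\cdot2^d},
\end{equation}
and apply $W1$ with $\eps=2^{-d-4}$. Put $J=2^{4d+8}M^6$ and $Q=(2J+1)^{d+2}$. Since $2\le1/\tau$ and $M\le\tau^{-2}$,
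\[
Q\le\tau^{-(4d+22)(d+2)}\le\tau^{-44\cdot2^d}<N .
\]

We construct $h_0=1,h_1,\dots,h_d\in\Z_N$ such that
\begin{equation}\label{indep}
k_0h_0+\dots+k_dh_d\ne0\quad\text{for all integers $k_j$ with }0<\max|k_j|\le J,
\end{equation}
together with the sets $A_0=A$ and $A_j=A_{j-1}\cap(A_{j-1}-h_j)$, in such a way that
\[
|A_j|\ge2N\tau^{5\cdot2^j}\ge2Q .
\]
This is Szemer\'edi's cube lemma \cite{Sz} with some steps forbidden. The inequalities hold for $j=0$. At stage $j\ge1$, forbid the $h$ that solve an equation $k_0h_0+\dots+k_{j-1}h_{j-1}+k_jh=0$ with $k_j\neq0$ and all $|k_i|\le J$. Each equation has at most $J$ solutions, so at most $Q$ values are forbidden. Now
\[
\sum_h|A_{j-1}\cap(A_{j-1}-h)|=|A_{j-1}|^2,
\]
and the forbidden $h$ contribute at most $Q|A_{j-1}|\le\frac12|A_{j-1}|^2$. Some permitted $h_j$ thus gives $|A_j|\ge|A_{j-1}|^2/2N$, as required.

Choose $a\in A_d$. All the points $a+\sum_{j\in I}h_j$, $I\subset\{1,\dots,d\}$, belong to $A$. Define
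\[
Y(\xi_0,\dots,\xi_d)=\varphi(\xi_0)\prod_{j=1}^d(1+e(\xi_j)),\qquad
y(t)=e_a(t)\,Y\Big(\frac{h_0t}N,\dots,\frac{h_dt}N\Big).
\]
Expanding the product writes $y$ as a sum of $2^d$ functions $e_{a'}f$ with $a'\in A$. Therefore
\begin{equation}\label{small}
[y]\le2^d\eps=\tfrac1{16}.
\end{equation}

To evaluate the moments of $y$, let $\frac34\le q\le1$ and convolve $|Y|^q$ with $\Phi_J$ in each variable. By \eqref{indep}, the resulting polynomial has the same mean over the points $(h_jt/N)_j$ as over $\T^{d+1}$. The partial derivatives of $Y$ are bounded by $2\pi2^dM^2$ (Bernstein's inequality). Also $\int\|\xi\|\Phi_J(\xi)\,d\xi\le1/(2\sqrt J)$, by \eqref{fejer} and Cauchy--Schwarz. By subadditivity and concavity of $u\mapsto u^q$, the convolution changes $|Y|^q$ at each point by at most
\[
\big(\pi(d+1)2^dM^2/\sqrt J\big)^q\le(4M)^{-q}.
\]
Consequently
\[
\Big|\Mm|y|^q-\mu(q)^d\int|\varphi|^q\Big|\le(4M)^{-q},
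\]
where
\[
\mu(q)=\int|1+e(\xi)|^q\,d\xi=\frac{\Gamma(q+1)}{\Gamma(\frac q2+1)^2}\ge1,\qquad\mu(1)=\frac4\pi .
\]
With \eqref{profile}, this gives
\begin{equation}\label{moments}
\tfrac14\mu(1)^d\le\Mm|y|\le3\mu(1)^d,\qquad\Mm|y|^q\le7M^{q-1}\mu(q)^d .
\end{equation}

Now take $q<1$, define $\rho>0$ by $\rho^{1-q}\Mm|y|^q=\frac14\Mm|y|$, and put
\[
S=\{t:|y(t)|>\rho\},\qquad x=y1_S .
\]
Outside $S$ we have $|y|\le\rho^{1-q}|y|^q$, so $\Mm|y-x|\le\frac14\Mm|y|$. By \eqref{small} and \eqref{moments}, $[y]\le\frac14\Mm|y|$. Hence
\[
[x]\le\tfrac12\Mm|y|<\tfrac34\Mm|y|\le\Mm|x|,
\]
and $(i)$ fails for $x$. The size of its support satisfies
\[
\frac{|S|}N\le\frac{\Mm|y|}\rho=\Big(\frac{4\Mm|y|^q}{(\Mm|y|)^q}\Big)^{\frac1{1-q}}
\le112^{\frac1{1-q}}\,\frac{\gamma(q)^d}M,
\]
where $\gamma(q)=\big(\mu(q)/\mu(1)^q\big)^{1/(1-q)}$. Since
\[
\frac{\mu'(1)}{\mu(1)}=\frac{\Gamma'}{\Gamma}(2)-\frac{\Gamma'}{\Gamma}\Big(\frac32\Big)=\log4-1,
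\]
$\log\gamma(q)$ tends to $\log(4/\pi)-(\log4-1)=\log(e/\pi)$ as $q\to1$. Given $\theta<\log_2(\pi/e)$, we can thus fix $q$ so that $\gamma(q)\le2^{-\theta}$.

The same $y$ yields a quadratic estimate. By \eqref{indep} and \eqref{profile},
\[
\Mm|y|^2=2^d\int|\varphi|^2\ge2^{d-1}M\ge\tfrac12\sup|y| .
\]
By \eqref{small}, there is $w$ with $\Mm|w|\le\frac1{16}$ such that $z=y-w$ is invisible. Then $|\Mm(z\bar y)|\ge\frac78\Mm|y|^2$, and Cauchy--Schwarz gives $\Mm|z|^2\ge2^{d-2}M$. On the other hand, $\Mm|z|\le4(4/\pi)^d$. We record both conclusions.

\begin{variant}{W2}
Let $\Omega\subset\Z_N$ have density $\tau\in(0,\frac12]$, let the integer $d\ge0$ satisfy \eqref{room}, and let $M$ be given by $W1$ with $\eps=2^{-d-4}$. For $0<\theta<\log_2(\pi/e)$, condition $(i)$ fails for some signal carried by at most $C2^{-\theta d}N/M$ points. Moreover, some invisible $z\ne0$ satisfies
\[
\|z\|_1^2/\|z\|_2^2\le64\,(8/\pi^2)^d\,N/M .
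\]
\end{variant}

\subsection*{Variants $W3$, $W'3$ and $W''3$}

Let $\Omega$ have order $s\ge2$ and density $\tau\le\frac12$. Put $\ell=\log(1/\tau)$ and $D=(\log N)/\ell$.

If $D\ge50$, take $d=\lfloor\log_2(D/50)\rfloor$. Then \eqref{room} holds and $2^d>D/100$. Since $b\le C(d+1)$, \eqref{sizeM} gives
\begin{equation}\label{NM}
N/M\le C(d+1)^2\,|\Omega|/\ell .
\end{equation}
The factor $(d+1)^2$ is absorbed by applying $W2$ with a slightly larger exponent. So, for every $\theta'\in(0,\log_2(\pi/e))$,
\begin{equation}\label{mform}
|\Omega|\ge c\,s\,\ell D^{\theta'}=c\,s\,\ell^{1-\theta'}(\log N)^{\theta'} .
\end{equation}
If $D<50$, \eqref{mform} follows from \eqref{gen1}, because $\ell\le\log(N/s)$.

We may replace $\ell$ by $\log(N/s)=\ell+\log u$, where $u=|\Omega|/s\ge1$. This is immediate when $\log u\le\ell$. Otherwise, choose $\theta<\theta'<\log_2(\pi/e)$. As $\ell\ge\log 2$, \eqref{mform} gives $(\log N)^{\theta'}\le Cu$, whence
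\[
(\log(N/s))^{1-\theta}(\log N)^\theta\le C(\log u)^{1-\theta}u^{\theta/\theta'}\le Cu .
\]

\begin{variant}{W3}
Let $0<\theta<\log_2(\pi/e)$. There is $c>0$, depending only on $\theta$, such that every $\Omega\subset\Z_N$ of order $s\ge2$ with $|\Omega|\le N/2$ satisfies
\[
|\Omega|\ge c\,s\,\big(\log(N/s)\big)^{1-\theta}(\log N)^\theta .
\]
\end{variant}

For instance, by \eqref{mform}, half of the frequencies never give an order larger than $CN/(\log N)^{1/5}$. By \cite{BIK}, a random half gives order $cN/(\log N\log\log N)$. We do not know the true power of the logarithm.

Next, combine \eqref{NM} with the second conclusion of $W2$ when $D\ge50$, and use \eqref{gen2} when $D<50$.

\begin{variant}{W'3}
Let $0<\theta<\log_2(\pi^2/8)$. For every $\Omega\subset\Z_N$ with $1\le|\Omega|\le N/2$, some invisible $z\neq0$ satisfies
\begin{equation}\label{width}
\frac{\|z\|_1^2}{\|z\|_2^2}\le C\max\Big\{1,\ \frac{|\Omega|}{(\log(N/|\Omega|))^{1-\theta}(\log N)^\theta}\Big\}.
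\end{equation}
\end{variant}

This limits restricted isometries, whatever their distortion. Suppose that $a\|x\|_2\le\|\hat x|_\Omega\|_2\le\kappa a\|x\|_2$ for all $x$ carried by $s$ points, with $a>0$. Cut $z$ into blocks $z_0,z_1,\dots$ of $s$ values, by decreasing modulus. Then $\sum_{j\ge1}\|z_j\|_2\le\|z\|_1/\sqrt s$, and invisibility gives $\|z_0\|_2\le\kappa\sum_{j\ge1}\|z_j\|_2$. So $s$ is at most $(1+\kappa)^2$ times the right side of \eqref{width}.

Finally, let $\Omega\subset\Z_N^2$ have order $s\ge2$ and $|\Omega|\le N^2/2$. Some row $\Omega_a=\{\omega:(\omega,a)\in\Omega\}$ has at most $|\Omega|/N$ points. If $z$ is invisible for $\Omega_a$, then $z(t_1)e_a(t_2)$ is invisible for $\Omega$. By $(ii)$, the row therefore has order $\lfloor s/N\rfloor$. We apply $W3$ to it if $s\ge2N$, and \eqref{gen1} to $\Omega$ otherwise.

\begin{variant}{W''3}
Let $0<\theta<\log_2(\pi/e)$. Every $\Omega\subset\Z_N^2$ of order $s\ge2$ with $|\Omega|\le N^2/2$ satisfies $|\Omega|\ge c\,s\,(\log(N^2/s))^{1-\theta}(\log N)^\theta$.
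\end{variant}

\subsection*{Countable sets on the circle, variant $W4$}

From now on $G=\Z$ and $\hat x=\sum x(t)\chi_t$, where $\chi_t(\omega)=e(-t\omega)$. The norm of $\hat x$ in the Wiener algebra $A(\T)$ is $\|x\|_1$. For compact $\Omega\subset\T$, put $\Omega^{(0)}=\Omega$ and let $\Omega^{(j+1)}$ be the set of accumulation points of $\Omega^{(j)}$. The \emph{height} of $\Omega$ is the least integer $r$, if there is one, with $\Omega^{(r)}=\emptyset$. Any infinite set distinguishes trigonometric polynomials from each other, so height $2$ suffices for that purpose. Minimal extrapolation needs more.

Let $F\subset\T$ be finite and $\eps>0$. There are arbitrarily large $t$ for which $1-\chi_t$ is within $\eps$, in $A(\T)$, of a function vanishing near $F$. To see this, fix for each $\omega\in F$ a function $\Delta_\omega\in A(\T)$ equal to $1$ at $\omega$ and to $0$ on the rest of $F$. Subtracting $\sum_\omega(1-\chi_t(\omega))\Delta_\omega$ makes $1-\chi_t$ vanish on $F$. By Dirichlet's theorem, this correction has norm less than $\eps/2$ for arbitrarily large $t$. It remains to use spectral synthesis for finite sets: a function of $A(\T)$ vanishing on $F$ is a limit of functions vanishing near $F$ \cite[Chapter 7]{R}.

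Suppose that $\Omega^{(r)}=\emptyset$, $r\ge1$, and put $n=4r^2$. We choose successively, for $j=1,\dots,n$, integers $t_j>t_1+\dots+t_{j-1}$ and functions $u_j$ with $\|1-\chi_{t_j}-u_j\|_A<\eps$, in such a way that
\begin{equation}\label{derived}
u_I=\prod_{i\in I}u_i\quad\text{vanishes near }\Omega^{(r-|I|)}\quad\text{whenever }|I|\le r .
\end{equation}
The condition is void for $I=\emptyset$. Assume it for the subsets $I$ of $\{1,\dots,j-1\}$. For $|I|<r$, the compact set $\operatorname{supp}u_I\cap\Omega^{(r-|I|-1)}$ has no accumulation point, so it is finite. Taking $u_j$ to vanish near the union of these finite sets gives \eqref{derived} for the sets $I\cup\{j\}$.

In particular $u_I=0$ on $\Omega$ when $|I|\ge r$. At each point of $\Omega$, the average
\[
Z_k=\binom nk^{-1}\sum_{|H|=k}\ \prod_{i\in H}(1-u_i)
=\sum_I(-1)^{|I|}\binom k{|I|}\binom n{|I|}^{-1}u_I
\]
is therefore a polynomial in $k$ of degree less than $r$.

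We annihilate such polynomials with a device of \v Spalek \cite{Sp}, dual to the bound of Nisan and Szegedy \cite{NS} for approximating a disjunction. Lagrange interpolation of the value at $0$ from the nodes $1$ and $4j^2$ $(1\le j\le r)$ gives coefficients $c_k$ such that $\hat z=\sum c_kZ_k$ vanishes on $\Omega$. They satisfy $c_0=1$ and
\[
|c_1|=\prod_{j=1}^r\frac{4j^2}{4j^2-1}\ge1,\qquad
|c_{4j^2}|=\frac1{4j^2-1}\cdot\frac{2\,(r!)^2}{(r-j)!\,(r+j)!}\le\frac2{4j^2-1}.
\]
Thus $|c_0|+|c_1|\ge2$, while the other $|c_k|$ have sum less than $1$.

Replacing each $1-u_i$ by $\chi_{t_i}$ changes $z$ by at most $((1+\eps)^n-1)\sum|c_k|$ in $\ell^1$. We choose $\eps$ at the outset to make this less than $1$. The subset sums of the $t_i$ are distinct, so the modified sequence has mass at least $2$ on $S=\{0,t_1,\dots,t_n\}$ and less than $1$ elsewhere. Hence $z$ has more mass on $S$ than off it, and $(ii)$ fails for $n+1$ points.

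\begin{variant}{W4}
If a compact set $\Omega\subset\T$ of finite height $r$ has order $s$, then $s\le4r^2$.
\end{variant}

\subsection*{A matching construction, variant $W'4$}

The transform of a measure on a countable set is almost periodic, so it returns arbitrarily close to its value at $0$. Kahane's kernel criterion is thus unavailable. We carry out his approximate interpolation on a Boolean cube, and then transfer the result to $\Z$.

Let $n\ge2$ and $\Sigma\subset\{0,1\}^n$ with $|\Sigma|=n$. We first need polynomials $P_\sigma(\eta)$, $\sigma\in\Sigma$, of degree at most $C\sqrt n$, such that on the cube
\begin{equation}\label{partition}
P_\sigma\ge0,\qquad\sum_\sigma P_\sigma\le1,\qquad P_\sigma(\sigma)\ge\tfrac23 .
\end{equation}
Their existence is known from quantum oracle identification \cite{A}. We include a proof, which uses tree weights as in \cite{CMP} and the iteration of \cite{BY}.

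Split $\Sigma$ according to a coordinate that is not constant on it, and repeat until only singletons remain. A node $\nu$ of this tree tests a coordinate $i(\nu)$ and produces parts of sizes $n_0,n_1\ge1$. The numbers $\delta_j=\sqrt{n_0+n_1}-\sqrt{n_j}$ satisfy
\[
\delta_0\delta_1\ge\frac{n_0n_1}{4(n_0+n_1)}\ge\frac18 .
\]
Define a vector $v_\sigma$ indexed by the nodes. Its entry at $\nu$ is $(\delta_j/(2\sqrt{\delta_0\delta_1}))^{1/2}$ if $\sigma$ passes through $\nu$ into part $j$, and $0$ if $\sigma$ does not pass through $\nu$. The $\delta_j$ telescope along the path, so $\|v_\sigma\|_2^2\le\sqrt{2n}$.

Let $O_\eta$ be the diagonal matrix with entries $1-2\eta_{i(\nu)}$. For $\sigma\neq\sigma'$,
\[
\langle v_\sigma,v_{\sigma'}\rangle-\langle O_\sigma v_\sigma,O_{\sigma'}v_{\sigma'}\rangle=1,
\]
since only the node where the two paths separate contributes. Let $(\beta_\sigma)$ be the standard basis of $\mathbb R^\Sigma$, and $\alpha$ a unit vector of that space. The families $(\alpha,O_\sigma v_\sigma)$ and $(\beta_\sigma,v_\sigma)$ have the same Gram matrix, so an orthogonal matrix $U$ maps the first to the second.

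For $\eta$ in the cube and $T=\lceil36\sqrt{2n}\rceil$, put
\[
w_0=0,\qquad(b_k,w_k)=U(\alpha,O_\eta w_{k-1}),\qquad P_\sigma(\eta)=\frac1T\sum_{k=1}^T\langle b_k,\beta_\sigma\rangle^2 .
\]
The $P_\sigma$ have degree at most $2T$. Conservation of the norm gives $\sum_k\|b_k\|_2^2\le T$. When $\eta=\sigma$, we have
\[
(b_k-\beta_\sigma,\,w_k-v_\sigma)=U\big(0,O_\sigma(w_{k-1}-v_\sigma)\big),
\]
so that $\sum_k\|b_k-\beta_\sigma\|_2^2\le\|v_\sigma\|_2^2\le T/36$. Then $P_\sigma(\sigma)\ge(5/6)^2$, and \eqref{partition} follows.

A normalized square of a Chebyshev polynomial provides $V$, of degree at most $C\sqrt n$, with $V(0)=1$ and $0\le V\le\frac1{10}$ on $[1,n]$. The Hamming distance $\operatorname{dist}(\eta,\sigma)$ is affine in $\eta$. Consider
\[
P(\eta)=\sum_\sigma a_\sigma P_\sigma(\eta)\,V(\operatorname{dist}(\eta,\sigma)).
\]
By \eqref{partition}, $|P(\sigma)-a_\sigma|\le\frac12\|a\|_\infty$ on $\Sigma$, and $|P|\le\frac1{10}\|a\|_\infty$ on the rest of the cube. By a Neumann series, any values of modulus at most $1$ can be prescribed exactly on $\Sigma$, with $\|a\|_\infty\le2$. Then $|P|\le1$ on the cube. After the reduction $\eta_i^2=\eta_i$, $P$ is affine in each variable, so $|P|\le1$ on $[0,1]^n$. Its degree is at most an integer $m\le C\sqrt n$ that depends only on $n$.

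We return to $\Z$. Define, modulo $1$,
\[
B=\{j2^{-k}:|j|\le n^3,\ k\ge1\},\qquad\Omega=B_m=B+\dots+B\quad(m\text{ terms}).
\]
The set $B$ contains $0$, its only accumulation point. From a sequence of distinct points of $B_j$, one can extract a subsequence in which each summand is constant or tends to $0$, and not all are constant. Hence $B_j^{(1)}\subset B_{j-1}$, where $B_0=\{0\}$. So $\Omega$ is compact, of height at most $m+1$.

Let $S\subset\Z$ have $n$ points, and let $t\ne t'$ in $S$. We construct $g:\Z\to[0,1]$, a finite sum of exponentials with frequencies in $B$, such that $g(S)\subset\{0,1\}$ and $g(t)\ne g(t')$.

Choose $k\ge1$ with $\frac14<2^{-k}|t-t'|\le\frac12$. Each of the two arcs joining $2^{-k}t$ to $2^{-k}t'$ contains a gap of $2^{-k}S$ of length at least $1/(4n)$. These gaps divide $2^{-k}S\subset\T$ into parts $X_0\ni2^{-k}t$ and $X_1\ni2^{-k}t'$, at distance at least $1/(4n)$.

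For $\xi\in X_0$ and $\xi'\in X_1$, the points $e(j(\xi'-\xi))$, $0\le j\le4n$, go round the circle by steps of at most a half turn. Some convex combination of them, with weights $\pi_j$, is therefore zero. The polynomial
\[
h_{\xi\xi'}(\zeta)=\Big|\sum_j\pi_je(j(\xi'-\zeta))\Big|^2
\]
takes its values in $[0,1]$, vanishes at $\xi$ and equals $1$ at $\xi'$. Then
\[
h=1-\prod_{\xi'\in X_1}\Big(1-\prod_{\xi\in X_0}h_{\xi\xi'}\Big)
\]
takes its values in $[0,1]$, equals $0$ on $X_0$ and $1$ on $X_1$, and has degree at most $4n|X_0||X_1|\le n^3$. The function $g=h(2^{-k}\,\cdot\,)$ is as required.

Add such functions one at a time, each separating two points not yet separated. After fewer than $n$ steps, and completing with zeros, we have a map $(g_1,\dots,g_n)$ that sends $S$ bijectively onto a set $\Sigma\subset\{0,1\}^n$. Given $\lambda$ on $S$ with $|\lambda|\le1$, the composition $p=P(g_1,\dots,g_n)$, for a suitable $P$, is a finite sum of exponentials with frequencies in $\Omega$, and
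\[
p=\lambda\ \text{ on }S,\qquad|p|\le1\ \text{ on }\Z .
\]

Take $n=s+1$. Let $x$ be carried by a set $S_0$ of $s$ points, and let $y\neq x$ satisfy $\hat y|_\Omega=\hat x|_\Omega$. Then $\sum(y-x)\bar p=0$ for every $p$ as above. If $y$ were carried by $S_0$, taking for $\lambda$ the sign of $y-x$ would give $y=x$. So $y(t_0)\ne0$ for some $t_0\notin S_0$. Take for $\lambda$ the sign of $x$ on $S_0$, and $\lambda(t_0)=0$. We obtain
\[
\|x\|_1=\sum x\bar p=\sum y\bar p\le\|y\|_1-|y(t_0)|<\|y\|_1,
\]
which is $(i)$.

\begin{variant}{W'4}
For every $s\ge1$, some compact set of dyadic rationals in $\T$ has order $s$ and height at most $C\sqrt s$, with $C$ absolute. By $W4$, no compact set of order $s$ has height less than $\frac12\sqrt s$.
\end{variant}

\end{document}
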